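# The exact approximation rate of quantile of moments networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Warin's quantile of moments network learns a function of a distribution on a cube of $\mathbb R^d$ from $Q$ quantiles of each monomial of degree at most $K$. For $d\ge2$ and all $K,Q$, we determine up to constants its best worst-case error on Wasserstein-Lipschitz functions. On $[-2,2]^d$, this error is of order $1/\log Q$ until $\log Q$ reaches $K^{d/(d-1)}/\log K$. After a transition, which we also determine, it settles at $K^{-d/(d-1)}\sqrt{\log K}$. The network is therefore universal and can beat the order $1/K$ of the moment network, but only with exponentially many quantiles.

## 1 Introduction

Numerical methods for mean field problems need approximations of functions of a probability distribution $\mu$. The schemes of [11, 12] extract finitely many features from $\mu$ and feed them to a neural network. Warin [12] proves universal approximation theorems for univariate quantiles and for moments. He also introduces the *quantile of moments network*, whose features are quantiles of the monomials $X_1^{\alpha_1}\cdots X_d^{\alpha_d}$, $X\sim\mu$. No theorem is given for this network. In his tests it is among the best in dimension one, but it loses to the moment network in dimension two.

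The law of a monomial carries much more information than its expectation. We ask how much more these laws say about $\mu$, and how many quantiles are needed to benefit from it. For $d\ge2$, with monomials of degree at most $K$ and $Q$ quantiles of each, we show that:

- The full laws of the monomials determine $\mu$ up to a Wasserstein distance of order $K^{-d/(d-1)}$ on a cube inside the open positive orthant. Their expectations only give $1/K$.
- On $[0,1]^d$ or $[-2,2]^d$, the exact order is $K^{-d/(d-1)}\sqrt{\log K}$.
- With $Q$ quantiles, the error is at least of order $1/\log Q$, whatever the degree and the network. In dimension one it is $O(1/Q)$. We obtain matching bounds for every pair $(K,Q)$.
- Adding up to $e^K$ quantiles per monomial to the moment features does not improve the order $1/K$.

The rate $1/K$ for moments is known, see [7] for the univariate case. In the coordinates $y_j=-\log x_j$, the law of a monomial is a linear projection, so our question is one of tomography. Measures with finitely many common projections are studied in [6].

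Two results are closest to ours. First, Lipschitz functions on a ball are approximated at the rate $N^{-1/(d-1)}$ by sums of $N$ ridge functions with optimally chosen directions [9, 5]. We use the lower bound of [5] away from the coordinate hyperplanes. Our upper bound shows that the prescribed integer directions, which all lie in one orthant, attain this rate. Second, limited angle tomography is severely ill posed [4]. Cholaquidis [3] recently proved the sharp Wasserstein modulus $1/\log(1/\varepsilon)$ on a ball, for projection errors $\varepsilon$ along a fixed infinite set of directions with an angular gap and a Remez inequality. Our term $1/\log Q$ has the same origin. Here, however, the set of directions is finite and grows with $K$, the features must coincide exactly, and the domain in $y$ may be unbounded. The unbounded domain produces the factor $\sqrt{\log K}$ and an intermediate regime, which have no counterpart in these works.

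Section 2 formalizes the question. Section 3 computes the resolution of the features, and Section 4 draws the consequences for the networks. A short conclusion follows.

**Notations.** We fix $d\ge2$ and $\mathcal K=[a,1]^d$ with $-1\le a<1$. A dilation reduces $[-2,2]^d$ to $a=-1$. The set $\mathcal P(\mathcal K)$ of probability measures on $\mathcal K$ carries the distance $\mathcal W_1(\mu,\nu)=\sup\int g\,d(\mu-\nu)$, the supremum being over $1$-Lipschitz $g$. The positive constants $c,C$, and those implied by $O$ and $\asymp$, depend only on $d$ and $a$. "$K$ large" means larger than such a constant. We write $z=(z',z_d)$ for $z\in\mathbb R^d$, and $\hat f(\zeta)=\int e^{-i\zeta\cdot w}f(w)\,dw$.

## 2 Learning from quantiles of monomials

### 2.1 The features

Let $A_K=\{\alpha\in\mathbb N^d:1\le\sum_j\alpha_j\le K\}$ and $F^\alpha_\mu(t)=\mu(x^\alpha\le t)$. The features of [12], where $K,Q$ are called $K_M,K_Q$, are
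$$L_\mu=\Big(\inf\Big\{t:F_\mu^\alpha(t)\ge \tfrac k{Q+1}\Big\}\Big)_{\alpha\in A_K,\ 1\le k\le Q}.$$
For $Q=\infty$, $L_\mu$ denotes the family of the laws of the $x^\alpha$. The *resolution* of the features is
$$\Delta(K,Q)=\sup\{\mathcal W_1(\mu,\nu):\ \mu,\nu\in\mathcal P(\mathcal K),\ L_\mu=L_\nu\}.$$
We set
$$m=K^{d/(d-1)},\qquad \ell=\log(Q+1),\qquad T=\begin{cases}1+2\log K&\text{if }a\le0,\\ \max(1,\log(1/a))&\text{if }a>0.\end{cases}$$

For finite $Q$, the equality $L_\mu=L_\nu$ means that, for all $\alpha\in A_K$, $t\in\mathbb R$ and $1\le k\le Q$,
$$F^\alpha_\mu(t)\ge \tfrac k{Q+1}\iff F^\alpha_\nu(t)\ge \tfrac k{Q+1}.\tag{2.1}$$
For every $Q$ it therefore implies
$$\|F^\alpha_\mu-F^\alpha_\nu\|_\infty\le e^{-\ell}\qquad\text{for all }\alpha\in A_K.\tag{2.2}$$

### 2.2 A dual formulation

A signed measure of norm one annihilating all continuous functions $g_\alpha(x^\alpha)$ has the form $(\mu-\nu)/2$, where the monomials have the same laws under $\mu$ and $\nu$. The Hahn–Banach theorem thus gives
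$$\tfrac12\Delta(K,\infty)=\sup_{g\ 1\text{-Lipschitz}}\ \inf_{g_\alpha\in C(\mathbb R)}\ \sup_{x\in\mathcal K}\Big|g(x)-\sum_{\alpha\in A_K}g_\alpha(x^\alpha)\Big|.\tag{2.3}$$
The case $Q=\infty$ of the next theorem is therefore also the exact rate of approximation by sums of univariate functions of monomials.

## 3 The resolution of the features

**Theorem 3.1.** For all $K\ge1$ and $1\le Q\le\infty$,
$$\Delta(K,Q)\asymp\mathcal R(K,Q):=\frac1\ell+\sqrt{\frac{T}{m\ell}}+\frac{\sqrt T}{m}.$$
Moreover, (2.2) alone implies $\mathcal W_1(\mu,\nu)\le C\mathcal R(K,Q)$.

The three terms dominate for $\ell\le m/T$, for $m/T\le\ell\le m$, and for $\ell\ge m$, respectively. The proof occupies the rest of this section.

### 3.1 The upper bound

Assume (2.2). We may take $K$ large, since otherwise $\mathcal R\ge c$. For a nonempty $S\subset\{1,\dots,d\}$, $\epsilon\in\{0,1\}^S$ and $\beta\in(0,\infty)^S$, set
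$$M_\epsilon(\beta)=\int\prod_{j\in S}\operatorname{sgn}(x_j)^{\epsilon_j}|x_j|^{\beta_j}\,d(\mu-\nu).$$
We first show that these differences of moments with real exponents are very small. We use two facts about a real polynomial $P$ of degree at most $k$ and a fixed cube $I\subset\mathbb R^p$.

- (Wongkew [13].) If $P\ne0$ and $k\delta\le1$, the points of $I$ within distance $\delta$ of $\{P=0\}$ form a set of volume at most $C_Ik\delta$.
- (Brudnyi–Ganzburg [2].) If $E\subset I$ has positive volume, then $\sup_I|P|\le(4p|I|/|E|)^k\sup_E|P|$.

The idea of combining such bounds to control a polynomial from a discrete set is due to Yomdin [14].

**Lemma 3.2.** If $K$ is large, $1\le\kappa\le K^{1/d}$ and $\max_j\beta_j\le\kappa\min_j\beta_j$, then
$$|M_\epsilon(\beta)|\le C\exp\big(-c\min(m/\kappa,\ell)\big).$$

*Proof.* Call $\alpha\in A_K$ admissible if it has support $S$ and $\alpha\equiv\epsilon\pmod 2$ on $S$. For such $\alpha$ and $s>0$, the integrand of $M_\epsilon(s\alpha)$ is $\operatorname{sgn}(x^\alpha)|x^\alpha|^s$. This is an increasing function of $x^\alpha$ with values in $[-1,1]$, so
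$$|M_\epsilon(s\alpha)|\le2e^{-\ell}.\tag{3.1}$$
This settles the case $|S|=1$. Otherwise, index $S$ by $0,\dots,p$ with $\beta_0$ the largest exponent. Put $\lambda_j=\beta_j/\beta_0\in[1/\kappa,1]$, $r=1/(64d)$ and $I=[-r,r]^p$.

*Step 1: admissible directions are dense in half of $I$.* Define $\theta,C_1,H,n$ by
$$\theta=\tfrac12(2r)^d,\qquad C_1=d\theta^{-d},\qquad H=\frac K{6dC_1},\qquad n^p=H^{p+1}\prod_{j=1}^p\lambda_j.$$
For $K$ large, $n\ge H^{d/(d-1)}/\kappa\ge\max(H,1/r)$. In particular $n\ge cm/\kappa$. For $\omega\in I$, the linear map
$$\Lambda_\omega\alpha=\Big(\frac{\alpha_0}H,\ \Big(\frac{n}{H\lambda_j}\big(\alpha_j-\alpha_0\lambda_j(1+\omega_j)\big)\Big)_{1\le j\le p}\Big)$$
has determinant one. Call $\omega$ bad if $|\Lambda_\omega\alpha|_\infty\le\theta$ for some nonzero $\alpha\in\mathbb Z^{p+1}$, and good otherwise.

Since $n\ge H$, such an $\alpha$ has $\alpha_0\neq0$, and we may assume $1\le\alpha_0\le\theta H$. Then
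$$\Big|\frac{\alpha_j}{\alpha_0\lambda_j}-1-\omega_j\Big|\le\frac{\theta H}{n\alpha_0}\le\frac14,$$
so $0<\alpha_j\le2\alpha_0\lambda_j$. The bad set therefore has volume at most
$$\sum_{1\le\alpha_0\le\theta H}\ \prod_{j=1}^p\Big(2\alpha_0\lambda_j\cdot\frac{2\theta H}{n\alpha_0}\Big)\le\theta(4\theta)^p\le\frac{|I|}2.$$

Let $\omega$ be good. By Minkowski's second theorem, the product of the successive minima of $\Lambda_\omega\mathbb Z^{p+1}$ for $|\cdot|_\infty$ is at most one. Each of them is thus at most $\theta^{-p}$, and every point is within distance $C_1$ of $\Lambda_\omega(\epsilon+2\mathbb Z^{p+1})$. Applying this to $(2C_1,0,\dots,0)$, we find $\alpha\equiv\epsilon$ with
$$C_1H\le\alpha_0\le3C_1H,\qquad \alpha_j=\alpha_0\lambda_j(1+\tilde\omega_j),\qquad|\tilde\omega-\omega|_\infty\le1/n.$$
Hence $\tilde\omega\in2I$, all $\alpha_j$ are positive, and their sum is at most $2d\alpha_0\le K$. So $\alpha$ is admissible.

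*Step 2: propagation.* Let $G(\omega)=M_\epsilon(\beta_0,\beta_1(1+\omega_1),\dots,\beta_p(1+\omega_p))$, and let $P$ be its Taylor polynomial of degree $k$ at $0$. Where it is nonzero, the integrand is $\pm e^{-s}e^{-v}$, with $s=-\sum_j\beta_j\log|x_j|\ge0$ and $v$ linear in $\omega$. On $2I$ we have $|v|\le2rs$, so $e^{-s}|v|^i/i!\le(2r)^i$. Summing over $i>k$ gives $|G-P|\le(2r)^k$ on $2I$.

Put $\eta=2e^{-\ell}+2(2r)^k$. By (3.1), $|P(\tilde\omega)|<\eta$ at all the points $\tilde\omega$ of Step 1. A good $\omega$ with $|P(\omega)|\ge\eta$ is therefore within $\sqrt p/n$ of the zero set of the nonzero polynomial $P^2-\eta^2$. For $k\le cn$, Wongkew's bound shows that these $\omega$ fill at most a quarter of $I$. Thus $|P|<\eta$ on at least a quarter of $I$, and
$$|M_\epsilon(\beta)|=|P(0)|\le(16d)^k\eta=2(16d)^ke^{-\ell}+2^{1-k}.$$
Take $k=\lfloor c\min(m/\kappa,\ell)\rfloor$ with $c$ small. $\square$

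Now let $g$ be $1$-Lipschitz on $\mathbb R^d$. In each variable, split $g$ into its value at $0$, its even part minus that value, and its odd part. This gives
$$g(x)=g(0)+\sum_{S\neq\emptyset}\ \sum_{\epsilon\in\{0,1\}^S}h_{S,\epsilon}\big((|x_j|)_{j\in S}\big)\prod_{j\in S}\operatorname{sgn}(x_j)^{\epsilon_j}.$$
Each $h=h_{S,\epsilon}$ is $C$-Lipschitz on $[0,1]^S$ and satisfies $|h(z)|\le C\min_jz_j$.

Fix $\kappa\in[1,T]$, $\tau=T/\kappa$ and an integer $1\le n\le2m$. The function $\vartheta\mapsto|\cos(\vartheta/2)|^{2\tau}$ is $\sqrt\tau$-Lipschitz. Substitute it for each $z_j$ and convolve with Jackson's kernel in each angle. We obtain a polynomial $P$ of degree at most $n$ in each variable, bounded by $C$ on $[0,1]^S$, with
$$\big|h(z)-P\big((z_j^{1/\tau})_j\big)\big|\le C\sqrt\tau/n.$$

To remove small exponents we use an incomplete polynomial, in the sense of Lorentz [8]:
$$\chi(u)=\sum_{n/4\le i\le n}\binom niu^i(1-u)^{n-i},\qquad h_n(z)=P\big((z_j^{1/\tau})_j\big)\prod_{j\in S}\chi(z_j^{1/T}).$$
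On $[0,1]$ we have $0\le\chi\le1$. By Chebyshev's inequality, $1-\chi(z_j^{1/T})\le C/n$ when $z_j\ge e^{-T}$. If some $z_j=|x_j|$ is less than $e^{-T}$ with $x\in\mathcal K$, then $a\le0$ and $|h(z)|\le CK^{-2}\le C/n$. So $|h-h_n|\le C\sqrt\tau/n$ at all points coming from $\mathcal K$.

The function $h_n$ is a combination of powers $z^\beta$ with $n/(4T)\le\beta_j\le2\kappa n/T$. The absolute values of its coefficients sum to at most $C^n$, since this holds for the bounded polynomials $P$ and $\chi$. Lemma 3.2, applied with $8\kappa\le K^{1/d}$, gives
$$\mathcal W_1(\mu,\nu)\le C\frac{\sqrt{T/\kappa}}n+C^n\exp\big(-c\min(m/\kappa,\ell)\big).$$
Choosing $n=\lceil c'\min(m/\kappa,\ell)\rceil$ with $c'$ small, we get
$$\mathcal W_1(\mu,\nu)\le\frac{C\sqrt{T/\kappa}}{\min(m/\kappa,\ell)}.$$
The choices $\kappa=T$, $\kappa=m/\ell$ and $\kappa=1$ in the three regimes prove the upper bound.

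### 3.2 The obstruction due to the number of quantiles

We add a rapid oscillation to a measure whose quantiles are held in place by small atoms.

**Proposition 3.3.** For every finite $Q$ there are $\mu,\nu\in\mathcal P(\mathcal K)$ with $\mathcal W_1(\mu,\nu)\ge c/\ell$ whose features coincide for all $K$ simultaneously.

*Proof.* Fix $\gamma>0$ with $e^{-10\gamma}\ge a$. We work on the part of $\mathcal K$ given by
$$x_1=e^{\gamma(v+u-5)},\qquad x_2=e^{\gamma(v-u-5)},\qquad x_3=\dots=x_d=1,\qquad|u|\le1,\ |v|\le4.$$
There, each monomial is either constant or an increasing function of $v+\vartheta u$ for some $|\vartheta|\le1$.

Let $n=Q+1$ and $v_j=-4+8j/n$. Let $\mu$ be the sum of $\frac1{32}du\,dv$ and of atoms at $(0,v_j)$, of mass $1/(2n)$ for $0<j<n$ and $1/(4n)$ for $j=0,n$. If $|s|\le2$ and $v_j\le s<v_{j+1}$, then
$$\mu(v+\vartheta u\le s)=\frac{s+4}{16}+\frac{2j+1}{4n}\in\Big[\frac{j+1/4}n,\frac{j+3/4}n\Big].\tag{3.2}$$

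Let $\phi$ be the convolution of $\mathbf 1_{[-3/4,3/4]}$ with $k$ uniform densities on $[-\frac1{4k},\frac1{4k}]$, the classical Ehrenpreis cutoff. It is supported in $[-1,1]$, equals $1$ on $[-\frac12,\frac12]$, and satisfies $\|\phi^{(j)}\|_\infty\le(4k)^j$ for $j\le k$. Put
$$f_0(u,v)=\sin(16ku)\,\phi(u)\,\phi(v),$$
which has integral zero. With $\phi_1(v)=\int_{-\infty}^v\phi$, integrating by parts $k$ times gives
$$\Big|\int_{v+\vartheta u\le s}f_0\Big|=\Big|\int\sin(16ku)\,\phi(u)\,\phi_1(s-\vartheta u)\,du\Big|\le\frac{4(8k)^k}{(16k)^k}=4\cdot2^{-k}.\tag{3.3}$$
For $|s|>2$ this integral vanishes.

Take $k=\lceil\log_2n\rceil$ and $\nu=\mu+\frac1{64}f_0\,du\,dv$, a probability measure. By (3.2) and (3.3), the equivalences (2.1) hold for every monomial. The test function $\sin(16ku)$ is $Ck$-Lipschitz in $x$, and $\int\sin(16ku)f_0\ge1/4$. Hence $\mathcal W_1(\mu,\nu)\ge c/k$. $\square$

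### 3.3 The obstruction due to the degree

A standard way to build a function with vanishing projections is to apply a differential operator whose symbol vanishes in the observed directions (see [3, Section 2.1]). Our symbol is a product of linear forms. Its degree reflects the fact that about $K^{d/(d-1)}$ linear hyperplanes cover the integer points of size $K$ [1].

Let $1\le\kappa\le\log K$ and $B=C_2K^{1/(d-1)}$, where $C_2\ge1$ is a large constant. Set
$$\Gamma=\{b\in\mathbb Z^{d-1}\times\kappa\mathbb Z:0<|b|\le B\},\qquad D=\#\Gamma,\qquad\Pi(\zeta)=\mathrm{const}\cdot\prod_{b\in\Gamma}(b\cdot\zeta),$$
with the positive constant chosen so that $\max_{|\theta|=1}|\Pi(\theta)|=1$. The degree $D$ is even.

**Lemma 3.4.** For $K$ large, $D\asymp m/\kappa$ and:

1. $\Pi(\kappa\alpha',\alpha_d)=0$ for all $\alpha\in A_K$ with $\kappa|\alpha'|\le K$.
2. Some unit vector $\theta_*$ with $|\theta_*-e_d|\le1/B$ satisfies $|\Pi(\theta_*)|\ge\exp(-CB^{d-1}\log B)$.
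3. For $\zeta\in\mathbb R^d$ and $\eta\ge0$, $|\Pi(\zeta+i\eta e_d)|^{2/D}\le\zeta_d^2+(|\zeta'|+\eta)^2$.

*Proof.* The lattice cells have volume $\kappa$ and diameter at most $\sqrt d\,\kappa$. So a convex subset $U$ of the ball of radius $B$ contains $|U|/\kappa+O(B^{d-1})$ lattice points. This gives $D\asymp m/\kappa$.

(1) At least $cB^d/\kappa$ lattice points satisfy $|b|\le B/2$. Their scalar products with $(\kappa\alpha',\alpha_d)$ lie in $\kappa\mathbb Z\cap[-BK,BK]$, which has at most $3BK/\kappa$ elements. If $C_2$ is large, two points have the same scalar product. Their difference belongs to $\Gamma$.

(2) Let $s_0=B^{-d-2}$ and $N_\theta(s)=\#\{b\in\Gamma:|b\cdot\theta|\le s\}$ for $|\theta|=1$. By the count above, $N_\theta(s)$ is independent of $\theta$ up to $O(B^{d-1})$. Therefore
$$\sum_{b\in\Gamma}\log\max(|b\cdot\theta|,s_0)=D\log B-\int_{s_0}^BN_\theta(s)\frac{ds}s$$
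is independent of $\theta$ up to $O(B^{d-1}\log B)$. Each condition $|b\cdot\theta|<s_0$ excludes a fraction $O(Bs_0)$ of the cap $|\theta-e_d|\le1/B$. Since $DBs_0=O(1/B)$, some $\theta_*$ in the cap is not excluded. Comparing it with a maximum point of $|\Pi|$ proves the claim.

(3) This is a classical bound. Write $\zeta=\rho u+\zeta_de_d$, with $\rho=|\zeta'|$ and $u$ a unit vector orthogonal to $e_d$. Then $\Pi(z_1u+z_2e_d)$ is a form of degree $D$ in $Z_\pm=z_1\pm iz_2$. By homogeneity it is bounded by one when $|Z_+|=|Z_-|=1$. By the maximum principle it is bounded by $\max|Z_\pm|^D$ everywhere. Take $z_1=\rho$ and $z_2=\zeta_d+i\eta$. $\square$

We now build an oscillation in $x_d$ which lives where $x_d$ is of order one, while the other coordinates may be as small as a negative power of $K$.

**Proposition 3.5.** Let $a\le0$ and $K$ be large. Let $\kappa\ge1$ and $\tau\ge100$ satisfy $\kappa\tau\le(\log K)/(32d)$. There is a constant $c_1>0$ such that, if $\kappa=1$ or $\ell\le c_1m/\kappa$, then
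$$\Delta(K,Q)\ge c\,\kappa\sqrt\tau/m.$$

*Proof. Step 1: construction.* Let $\hat u$ be the Fourier transform of the uniform law on $[0,4]$. It satisfies $|\hat u(s)|^2=\sin^2(2s)/(2s)^2\le1/(1+s^2)$. Write $\rho=|\zeta'|$ and $t=\zeta_d$, and define $f$ by
$$\hat f=\Pi\,\Psi^D,\qquad\Psi(\zeta)=\frac{\prod_{j<d}\hat u(\zeta_j)^2}{(1+it)(1+it/\tau)}.$$
Up to sign, $f$ is $\Pi(\partial)$ applied to a convolution of uniform and exponential laws. It is real, continuous, supported in $[0,8D]^{d-1}\times[0,\infty)$, and of integral zero. Also $e^{\eta w_d}f$ is integrable for $\eta<1$.

For $0\le\eta\le1/\tau$, Lemma 3.4(3) gives $|\hat f(\zeta+i\eta e_d)|\le G_\eta(\zeta)^{D/2}$, where
$$G_\eta(\zeta)=\frac{t^2+(\rho+\eta)^2}{(1+\rho^2)^2\big((1-\eta)^2+t^2\big)\big((1-\eta/\tau)^2+t^2/\tau^2\big)}\le\frac{C\tau^2}{1+|\zeta|^2}.$$
Put $G_*=(1+1/\tau)^{-2}>0.98$.

For $|t|\le1$, the ratio $(t^2+2\rho^2)/\big((1+t^2)(1+\rho^2)^2\big)$ is monotone in $t^2$, and is at most $1/2$ at $t=0$ and at $t=1$. Hence $G_\eta\le(\frac12+2\eta^2)(1-\eta)^{-4}<3/5$.

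For $|t|\ge1$, the numerator is at most $t^2(1+\rho^2)^2(1+2\eta^2)$, and at most $t^2(1+\rho^2)$ when $\eta=0$. Applying Cauchy–Schwarz to the last two factors of the denominator, or expanding them, gives
$$G_\eta\le\frac{1+2\eta^2}{\big(1+(1-2\eta)/\tau\big)^2},\qquad G_0\le\frac1{(1+\rho^2)(1+\tau^{-2}+t^{-2}+t^2/\tau^2)}.$$
With $Z=\{\rho\le B^{-1/4},\ |t|\le2\sqrt\tau\}$, it follows that
$$G_{1/\tau}\le G_*e^{8/\tau^2}\ \text{ everywhere},\qquad G_0\le\frac{G_*}{1+B^{-1/2}}\ \text{ outside }Z.\tag{3.4}$$
Directly from the definition, we also have
$$G_0\le\frac{2\rho^2}{(1+\rho^2)^2}\le\frac12\qquad\text{if }\rho\ge|t|.\tag{3.5}$$

At $\zeta=\sqrt\tau\,\theta_*$, we have $|t|\le\sqrt\tau$ and $\prod_{j<d}|\hat u(\zeta_j)|^2\ge1-C\tau/B^2$. Lemma 3.4(2) gives
$$\|f\|_1\ge|\hat f(\sqrt\tau\,\theta_*)|\ge G_*^{D/2}e^{-E},\qquad E=CB^{d-1}\log B.$$
Since $\kappa,\tau\le\log K$, $E$ is negligible compared with $DB^{-1/2}$ and with $D/\tau^2$.

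Now normalize $f$ so that $\|f\|_1=1$. For any measurable $U$, we have $\int_UG_\eta^{D/2}\le C\tau^{2d}(\sup_UG_\eta)^{D/2-d}$, and the same holds along lines through the origin. So (3.4), (3.5) and Fourier inversion for $e^{w_d/\tau}f$ give, for $K$ large,
$$\int_{w_d\ge s}|f|\le\exp\Big(\frac{5D}{\tau^2}-\frac s\tau\Big),\qquad\int_{Z^c}|\hat f|\le\exp(-cDB^{-1/2}),\tag{3.6}$$
$$\int_{\mathbb R}|\hat f(s\theta)|\,ds\le e^{-cD}\qquad\text{if }|\theta|=1,\ |\theta'|\ge|\theta_d|.\tag{3.7}$$
Let $\mu_0,\nu_0\in\mathcal P([0,1]^d)$ be the images of $2f^+dw$ and $2f^-dw$ under
$$x_j=e^{-\kappa\tau w_j/D}\quad(j<d),\qquad x_d=e^{-\tau w_d/D}.$$

*Step 2: the two measures are far apart.* Let $\Omega=[0,8D]^{d-1}\times[0,6D/\tau]$. By (3.6), $\int_{\Omega^c}|f|\le e^{-D/\tau^2}$.

Put $R_j=B^{-1/4}$ for $j<d$ and $R_d=2\sqrt\tau$. Fix an even smooth cutoff with compact support, with values in $[0,1]$ and equal to $1$ on $[-1,1]^d$. Let $\hat\psi(\zeta)$ be its value at $(\zeta_j/R_j)_j$. Then $g=(\mathbf 1_\Omega\operatorname{sgn}f)*\psi$ satisfies $|g|\le C$ and $|\partial_jg|\le CR_j$. As $K\to\infty$,
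$$\int fg=\int_\Omega(\operatorname{sgn}f)(f*\psi)\ge\int_\Omega|f|-|\Omega|\int_{Z^c}|\hat f|=1-o(1).$$
Composing $g$ with the projection onto $\Omega$ changes this integral by $o(1)$. Viewed as a function of $x$, the result has Lipschitz constant at most
$$\frac{CB^{-1/4}e^{8\kappa\tau}D}{\kappa\tau}\ \text{ in }x_j\ (j<d),\qquad\frac{C\sqrt\tau\,e^6D}{\tau}\ \text{ in }x_d.$$
Since $e^{8\kappa\tau}\le B^{1/4}$, both are at most $CD/\sqrt\tau$. Hence
$$\mathcal W_1(\mu_0,\nu_0)\ge c\sqrt\tau/D\ge c\,\kappa\sqrt\tau/m.\tag{3.8}$$

*Step 3: the monomials have almost the same laws.* We have $x^\alpha=\exp(-\frac\tau D\tilde\alpha\cdot w)$ with $\tilde\alpha=(\kappa\alpha',\alpha_d)$. If $\kappa|\alpha'|\le K$, then $\hat f$ vanishes on $\mathbb R\tilde\alpha$ by Lemma 3.4(1), so $x^\alpha$ has the same law under $\mu_0$ and $\nu_0$. When $\kappa=1$ this covers all of $A_K$, and the proof is complete.

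For the other $\alpha\in A_K$, (3.7) applies to $\theta=\tilde\alpha/|\tilde\alpha|$. The projection of $f\,dw$ on $\theta$ therefore has a density bounded by $e^{-cD}$. By (3.6) with $s=2\tau D$, its variation outside an interval of length $C\tau D$ is at most $e^{-D}$.

Pass to $y_j=-\log x_j$ and replace $y_d$ by $\min(y_d,2\tau^2)$. This moves a mass at most $2e^{-D}$. We may thus assume that $y\in[0,K]^d$, that (3.8) still holds, and that
$$\|F^\alpha_{\mu_0}-F^\alpha_{\nu_0}\|_\infty\le\varepsilon:=e^{-cD}\qquad\text{for all }\alpha\in A_K.\tag{3.9}$$

*Step 4: making the quantiles equal.* We first discretize without losing (3.9). Let $b$ run through the vectors $\alpha_ie_j-\alpha_je_i$, with $\alpha\in A_K$ and $i<j$. Let the $U_b$ be independent and uniform on $[0,1]$. Put $J=\sum_b|b|_\infty\le CK^{d+1}$ and $h=K^{-d-4}$, and round $y$ coordinatewise to
$$\bar y=h\Big\lfloor \frac yh+J(1,\dots,1)+\sum_bU_bb\Big\rfloor .$$
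Then $\bar y\ge0$ and $|\bar y-y|\le CK^{-3}$. The rounded measures $\mu_1,\nu_1$ have at most $K^C$ atoms. They still satisfy (3.8), because $m\le K^2$.

If $b\perp\alpha$, the function $v\mapsto\alpha\cdot\lfloor v\rfloor$ has period $b$. After averaging over $U_b$, the law of $\alpha\cdot\bar y$ is therefore unchanged when $y$ moves along $\mathbb Rb$. The listed vectors orthogonal to $\alpha$ span $\alpha^\perp$, and $\bar y$ is nondecreasing in $y$. So $\mathbb P(\alpha\cdot\bar y\ge t)$ is a nondecreasing function of $\alpha\cdot y$ with values in $[0,1]$. Consequently $\mu_1,\nu_1$ satisfy (3.9).

Finally, in the coordinates $x$ and for $s\in[0,\frac12]$, put
$$\mu=\tfrac12\mu_1+s\,\delta_{(0,\dots,0)}+(\tfrac12-s)\,\delta_{(1,\dots,1)},$$
and define $\nu$ from $\nu_1$ in the same way. For $t\notin[0,1)$ the distribution functions agree. For $t\in[0,1)$ we have $F^\alpha_\mu(t)=s+\frac12F^\alpha_{\mu_1}(t)$, which takes at most $K^C$ values as $\alpha$ and $t$ vary.

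The set of $s$ for which one of these values is within $\varepsilon$ of a level $k/(Q+1)$ has measure at most $2\varepsilon QK^C$. This is less than $1/2$ if $\ell\le c_1m/\kappa$ with $c_1$ small. For any other $s$, (2.1) holds. Since $\mathcal W_1(\mu,\nu)=\frac12\mathcal W_1(\mu_1,\nu_1)$, the proposition follows. $\square$

### 3.4 End of the proof of Theorem 3.1

Proposition 3.3 gives the term $1/\ell$ of the lower bound.

Suppose $a>0$. By [5, Theorem 1.1], for every $N$ some $1$-Lipschitz function on the unit ball is at uniform distance at least $cN^{-1/(d-1)}$ from all sums of $N$ continuous ridge functions. The map $x\mapsto(-\log x_j)_j$ is bi-Lipschitz on $\mathcal K$, its image contains a ball, and $\#A_K\le CK^d$. So (2.3) gives $\Delta(K,Q)\ge\Delta(K,\infty)\ge c/m$. This suffices, since $T$ is constant and $\mathcal R\asymp1/\ell+1/m$.

Suppose $a\le0$ and $K$ is large, say $K\ge K_0$. Take
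$$\kappa=\max(1,c_1m/\ell),\qquad\tau=\frac{\log K}{32d\kappa}.$$
If $\tau\ge100$, Proposition 3.5 gives
$$\Delta(K,Q)\ge\frac{c\sqrt{\kappa T}}m\ge c\Big(\frac{\sqrt T}m+\sqrt{\frac T{m\ell}}\Big).$$
If $\tau<100$, then $\kappa>1$ and $\ell\le Cm/T$, so $\mathcal R\le C/\ell$ and nothing more is needed. For $K<K_0$, we have $\Delta(K,Q)\ge\Delta(K_0,\infty)\ge c$, while $\mathcal R\le C$. $\square$

## 4 The networks

### 4.1 The quantile of moments network

We obtain a universal approximation theorem with a sharp rate.

**Theorem 4.1.** Let $Q$ be finite.

1. Let $V:\mathcal P(\mathcal K)\to\mathbb R$ be continuous, with modulus of continuity $\omega_V$ for $\mathcal W_1$. For every $\varepsilon>0$ there is a ReLU network $\Phi$ such that
$$|V(\mu)-\Phi(L_\mu)|\le\omega_V\big(C\mathcal R(K,Q)\big)+\varepsilon\qquad\text{for all }\mu\in\mathcal P(\mathcal K).$$
2. There is a $1$-Lipschitz $g$ such that $V(\mu)=\int g\,d\mu$ satisfies $\sup_\mu|V(\mu)-\Phi(L_\mu)|\ge c\mathcal R(K,Q)$ for every function $\Phi$.

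*Proof.* (1) Let $C$ be the constant of Theorem 3.1. We claim that for some $\delta>0$, $|L_\mu-L_\nu|_\infty\le\delta$ implies $\mathcal W_1(\mu,\nu)\le2C\mathcal R$. Otherwise there are counterexamples $\mu_i,\nu_i$ with $\delta_i\to0$, which we may take weakly convergent. They satisfy
$$F^\alpha_{\mu_i}(t)\le F^\alpha_{\nu_i}(t+\delta_i)+\tfrac1{Q+1}$$
and the symmetric inequality. Their limits thus satisfy (2.2) and are at distance at least $2C\mathcal R$. This contradicts Theorem 3.1.

With $A=(\max V-\min V)/\delta$, the function
$$\Phi_0(\lambda)=\inf_\nu\big\{V(\nu)+A|\lambda-L_\nu|_\infty\big\}$$
is Lipschitz and satisfies $0\le V(\mu)-\Phi_0(L_\mu)\le\omega_V(2C\mathcal R)$. The features lie in a compact set, on which ReLU networks approximate every continuous function uniformly [10].

(2) Choose $\mu,\nu$ with equal features and $\mathcal W_1(\mu,\nu)\ge\Delta/2$, and choose $g$ attaining this distance. Any $\Phi$ errs by at least $\Delta/4$ at $\mu$ or at $\nu$. $\square$

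**Remark 4.2.** For continuous $\Phi$, the lower bound also holds over distributions with a density, the setting of [12]. Indeed, the measures in Proposition 3.3 and in Step 4 of Proposition 3.5 have no distribution function that stays at a level $k/(Q+1)$ on an interval. The features are therefore weakly continuous at these measures, which can be approximated by densities. The remaining pairs have equal laws of monomials. Those of Proposition 3.5 already have densities. Those obtained for $a>0$ can be slightly contracted and mollified in the coordinates $y$.

### 4.2 Adding the moments

In dimension one, [12] also concatenates moments and quantiles. For the multivariate analogue, let $\Delta^+(K,Q)$ be the resolution of the features $(M^K_\mu,L_\mu)$, where $M_\mu^K=(\int x^\alpha d\mu)_{\alpha\in A_K}$.

**Theorem 4.3.** We always have $\Delta^+(K,Q)\ge c/(K+\ell)$. If $\ell\le\max(2K,m/T)$, then
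$$\Delta^+(K,Q)\asymp\frac1{K+\ell}.$$
In particular, for $Q\le e^K$ the order is $1/K$, as with the moments alone.

*Proof.* By Jackson's theorem, equal moments imply $\mathcal W_1\le C/K$. Theorem 3.1 gives $C/\ell$ when $\ell\le m/T$. This proves the upper bound.

For the lower bound, return to the proof of Proposition 3.3. Every $x_1^ix_2^j$ is a monotone function of some $v+\vartheta u$ with values in $[0,1]$. So (3.3) gives $|\int x_1^ix_2^jf_0\,du\,dv|\le4\cdot2^{-k}$.

Fix a square of the $(x_1,x_2)$-plane inside the image of $[-1,1]^2$. Its orthonormal tensor Legendre polynomials $P_{ij}$, $i,j\le K$, have supremum and sum of absolute coefficients at most $C^K$. The measure
$$\sum_{i,j\le K}\Big(\int P_{ij}f_0\,du\,dv\Big)P_{ij}\,dx_1dx_2$$
on this square has the same moments as $f_0\,du\,dv$ for $i,j\le K$. Its density $f_1$ in $(u,v)$ is bounded by $C^K2^{-k}$.

Take $k=\lceil C'(K+\ell)\rceil$ with $C'$ so large that $2^{-k}$ and $\|f_1\|_\infty$ are at most $1/(100n)$. The probability measure $\nu=\mu+\frac1{64}(f_0-f_1)\,du\,dv$ has the same moments as $\mu$. It has the same quantiles by (3.2) and (3.3), since $f_0-f_1$ has integral zero and is supported in $[-1,1]^2$. Testing against $\sin(16ku)$ gives $\mathcal W_1(\mu,\nu)\ge c/k$. $\square$

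## 5 Conclusion

For multivariate distributions, the laws of the monomials improve on their expectations by a power of the degree, but a quantile grid recovers this gain only at exponential cost. With $N$ features in total, the moment network can reach an error of order $N^{-1/d}$. The quantile of moments network cannot do better than order $1/\log N$, however $K$ and $Q$ are chosen. This agrees with the ranking observed in the bivariate tests of [12]. Our bounds concern the worst case with exact features, and do not describe the training or the mean error under a particular training measure.
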